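# Directed ultrametrics under threshold constraints: polynomial time, parity games or NP-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract:** A valuated directed binary hierarchy is described by a directed ultrametric. We study the problem of building one from partial information. The constraints are Boolean combinations of statements "$x$ precedes $y$" and "the distance between $x$ and $y$ is at most $c$", where the thresholds $c$ are part of the input. The main result is that, for every finite language of such constraints, the problem is solvable in polynomial time, polynomially equivalent to solving parity games, or NP-complete. For languages containing upper and lower bounds on the directed distances, we describe the three cases by explicit normal forms. The parity case already occurs for these bounds together with the single constraint "$y$ or $z$ precedes $a$".

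**Key-words:** Directed hierarchies, Ultrametric spaces, Constraint satisfaction, Parity games

## 1 Introduction

Suppose that a finite set $E$ is to be organized into a hierarchy about which only some facts are known. In the symmetrical case, efficient constructions exist when these facts concern common ancestors [1] or bounds on distances [11]. For asymmetrical data such as association rules, Gras and Kuntz [12] use directed hierarchies, in which each node joins a premise class to a conclusion class. Lerman and Kuntz [15] proved that these correspond to directed ultrametrics. Their algorithm starts from a completely known directed ultrametric, and they call for an efficient general framework for building such hierarchies. This raises the question of which kinds of partial information can be used efficiently.

The question has been answered for two ingredients of a directed hierarchy taken separately. Bodirsky and Kára [6] classified all constraint languages on a total order. Bodirsky, Jonsson and Pham [4] classified those on the leaves of an unordered binary tree without levels. In both settings every problem is in P or NP-complete. Neither setting has numerical levels. Such dichotomies fail in much wider classes of infinite structures [3].

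In this paper we classify all finite languages whose constraints combine precedence with tests "distance at most $c$". Comparisons between two unknown distances, and exact values of distances, are outside this framework. We prove that each language gives a problem which is in P, NP-complete, or equivalent to solving parity games. Parity games lie in NP $\cap$ coNP and can be solved in quasi-polynomial time [8]. We know of no earlier classification of constraint languages in which they form exactly one of the cases. We do not claim that the three complexities are different.

The algorithms rest on known ideas. The polynomial case is a version, with several levels, of the Ord-Horn constraints of Nebel and Bürckert [17]. The link between ordered trees and parity games is that of Jurdziński's progress measures [14]. The corresponding clauses are relatives of max-closed constraints [13], whose additive forms are equivalent to mean payoff games [2, 16]. The role of independence between constraints is also classical [9]. Our contribution is the converse direction. In the presence of the bounds, every non-Horn constraint encodes parity games, and every language outside the known forms is NP-hard. Removing the bounds produces no further complexity.

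More precisely, section 2 defines the problems. Section 3 gives the algorithms and the connection with games. The classification is established in section 4, first for languages containing the bounds (Theorem 3) and then in general (Theorem 4). Section 5 concludes.

## 2 Directed ultrametrics and threshold constraints

In this section we fix the model. Its main tool is Proposition 3, which allows a language to be enlarged without changing its complexity.

**Definition 1** *A directed ultrametric on $E$ consists of a total order $<$ and a map $d:E^2\to[0,\infty]$ such that:*

1. *$d(x,x)=0$, and for $x<y$ we have $0<d(x,y)<\infty$ and $d(y,x)=\infty$;*
2. *for $x<y<z$ we have $d(x,z)=\max\{d(x,y),d(y,z)\}$ and $d(x,y)\neq d(y,z)$.*

This is the notion of [15], with infinite backward values. Put $\delta(x,y)=\min\{d(x,y),d(y,x)\}$. For $c>0$ we write

- $x\sim_c y$ if $\delta(x,y)\le c$;
- $x\prec_c y$ if $x<y$ and $\delta(x,y)>c$;
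- $x\preceq_c y$ if $x\prec_c y$ or $x\sim_c y$.

The classes of $\sim_c$ are intervals, called *$c$-clusters*, and $\preceq_c$ is a total preorder.

Given thresholds $c_1>\dots>c_m$, we use the index $j$ for $c_j$ and call it a *level*. Level $m+1$ is the order itself, so that $\prec_{m+1}$ is $<$. The only $0$-cluster is $E$. Two elements *part at level $j$* if $x\sim_{j-1}y$ and $x\not\sim_j y$.

A *configuration* is a sequence of total preorders $\preceq_1,\dots,\preceq_{m+1}$, the last one antisymmetric, such that $x\prec_j y$ implies $x\prec_{j+1}y$.

**Proposition 1** *Every configuration comes from a directed ultrametric. The distances of the pairs parting at level $j$ can be taken in any prescribed open subinterval of $(c_j,c_{j-1})$, where $c_0=\infty$ and $c_{m+1}=0$.*

Proof: Give each pair of consecutive elements a value in the interval prescribed for its parting level, all these values being distinct. For $x<y$, let $d(x,y)$ be the largest value between $x$ and $y$. □

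Thus only the order of the thresholds matters.

A configuration is *placed* in $\mathbb Q^{m+1}$ as follows. For each $j$ and each $(j-1)$-cluster, choose an increasing sequence of rationals as the $j$-th coordinates of its $j$-clusters. These choices are free and independent. The preorder $\preceq_j$ becomes the lexicographic comparison of the first $j$ coordinates. When several configurations are placed together, we perturb last coordinates to keep the points distinct.

**Proposition 2** *Let $S$ be a configuration on $E$ for a set $C$ of thresholds, and $S'$ a configuration on $E'$ for $C'\subseteq C$. If they agree on $E\cap E'$ for the order and for $C'$, then some configuration on $E\cup E'$ for $C$ extends both.*

Proof: Place $S$, and group the coordinates into the blocks delimited by $C'$. Each block is lexicographically a dense order without endpoints. Hence the elements of $E'\setminus E$ can be inserted one at a time as $S'$ prescribes, each having infinitely many possible positions. □

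**Definition 2** *A* type *is a Boolean combination $\varphi(x_1,\dots,x_k;\gamma_1,\dots,\gamma_r)$ of atoms $x_i<x_h$ and $\delta(x_i,x_h)\le\gamma_l$. A* constraint *is obtained by substituting distinct elements for the $x_i$ and strictly decreasing positive rationals for the $\gamma_l$. A* language *$\Gamma$ is a finite set of types. An instance of $\mathrm{DU}(\Gamma)$ is a finite set $E$ with a list of constraints of these types. The question is whether some directed ultrametric on $E$ satisfies them all.*

Repeated elements and unordered thresholds can be allowed by listing finitely many variants of each type. By Proposition 1 we may regard solutions as configurations, so $\mathrm{DU}(\Gamma)$ is in NP. An instance may carry unused thresholds.

The *bounds* are the two types $d(x,y)\le\gamma$ and $\gamma<d(x,y)<\infty$. The second is $x\prec_\gamma y$.

All reductions are polynomial-time many-one reductions. A type $\varphi$ *can be added* to $\Gamma$ if $\mathrm{DU}(\Gamma\cup\{\varphi\})$ reduces to $\mathrm{DU}(\Gamma)$. A statement is *consistent with* an instance if it holds in some solution, and *forced* if it holds in all solutions.

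**Definition 3** *Let $\Psi$ be an instance with $m$ thresholds, let $j\le m$, and suppose that $\Psi$ forces $x_1,\dots,x_k$ into one $(j-1)$-cluster. Their* trace *at level $j$ is the set $T$ of total preorders which $\preceq_j$ induces on them in the solutions of $\Psi$. We identify $T$ with the type "$\preceq_\gamma$ orders $x_1,\dots,x_k$ as a member of $T$".*

**Proposition 3** *If $\Gamma$ contains $\sim$, then every trace can be added.*

Proof: Consider an instance with constraints $T(y_1,\dots,y_k;c)$. Replace each of them by a fresh copy of $\Psi$ and the constraints $x_i\sim_c y_i$. In this copy put $c_j$ at $c$, put $c_1,\dots,c_{j-1}$ above all original thresholds, and put the remaining thresholds below $c$. A solution of the new instance clearly solves the old one.

Conversely, take a solution of the old instance whose finite distances are smaller than the new large thresholds. For each replaced constraint, choose a solution of $\Psi$ which orders the $x_i$ at level $j$ as $\preceq_c$ orders the $y_i$. Insert each $y_i$ in the $j$-cluster of $x_i$, keeping the mutual positions of the $y_i$. Proposition 2 joins this configuration to the given solution. □

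## 3 Horn constraints and centred constraints

In this section we introduce two normal forms. The first leads to a polynomial algorithm (Theorem 1), and the second to parity games (Theorem 2).

**Definition 4** *A* literal *is a statement $y\lhd a$, where $\lhd$ is one of $\prec_\gamma$, $\preceq_\gamma$, $<$.*

1. *A* Horn clause *is an implication whose premise is a possibly empty conjunction of statements $x\sim_\gamma y$, at any thresholds, and whose conclusion is one literal or "false".*
2. *A* right-centred clause *is a possibly empty disjunction $y_1\lhd_1 a\vee\dots\vee y_p\lhd_p a$. A* left-centred clause *has its common variable on the left.*

*A language is Horn (resp. right-centred, left-centred) if each of its types is equivalent to a conjunction of such clauses in the same variables and thresholds.*

The bounds and the types $\sim,\preceq,<$ have all three forms. We denote by OR the right-centred type
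$$y\preceq_\gamma a\ \vee\ z\preceq_\gamma a .$$
Longer disjunctions of this kind are expressed with auxiliary elements. For example, three terms are given by $(y_1\preceq a\vee b\preceq a)\wedge(y_2\preceq b\vee y_3\preceq b)$.

### 3.1 Algorithmic construction

Represent a literal $y\lhd a$ by an arc $a\to y$. Its *priority* is $2j-1$ for $\prec_j$ ($j\le m+1$), and $2j$ for $\preceq_j$ ($j\le m$). A cycle is *odd* if its least priority is odd. The next lemma is a form of the progress measure lemma of [14].

**Lemma 1** *A set $\Lambda$ of literals is satisfiable if and only if it has no odd cycle. In that case one can compute in polynomial time a solution in which $x\sim_j y$ holds only when $\Lambda$ forces it.*

Proof: Let $G_j$ consist of the arcs of priority at least $2j-1$. Each arc $a\to y$ of $G_j$ implies $y\preceq_j a$. Hence a cycle of least priority $2j-1$ is contradictory, and every strong component of $G_j$ is forced into one $j$-cluster.

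Suppose there is no odd cycle. Take the strong components of $G_j$ as the $j$-clusters. They are nested, and they are singletons for $j=m+1$. Inside each $(j-1)$-cluster, order them so that the arcs of $G_j$ between them go to the left.

Consider a literal $y\lhd a$ of level $l$. If $y$ and $a$ part at a level $j\le l$, then $y\prec_j a$ and the literal holds. Otherwise they lie in one component of $G_l$. The literal is then not strict, since there is no odd cycle, and again it holds. □

**Algorithm HC (Horn construction)**

1. Start with $\Lambda=\emptyset$.
2. Reject if $\Lambda$ has an odd cycle. Otherwise compute the solution of Lemma 1.
3. If this solution satisfies all clauses, return it.
4. Choose a violated clause. Reject if its conclusion is "false". Otherwise add its conclusion to $\Lambda$ and go to step 2.

**Theorem 1** *If $\Gamma$ is Horn, then $\mathrm{DU}(\Gamma)$ is in P.*

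Proof: By Lemma 1, the premise of a violated clause is forced by $\Lambda$. So, by induction, every solution of the instance satisfies $\Lambda$, and each rejection is correct. Each clause is chosen at most once. □

### 3.2 Parity games

A parity game is played on a finite digraph without sinks. The arcs carry positive integer priorities, and each vertex belongs to Even or to Odd. The owner of the current vertex chooses the next arc. Even wins if the least priority seen infinitely often is even.

By positional determinacy [10], Even wins from every vertex if and only if she can select one outgoing arc at each of her vertices so that these arcs, together with all arcs of Odd, contain no odd cycle. We call this decision problem PARITY.

It is equivalent to the usual problem with one initial vertex $v$. In one direction, let Odd choose the initial vertex. In the other, allow Even to return to $v$ before any move, by an arc whose priority is odd and smaller than all others.

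**Theorem 2** *If $\Gamma$ is right-centred or left-centred, then $\mathrm{DU}(\Gamma)$ reduces to PARITY. Conversely, PARITY reduces to $\mathrm{DU}(\{\prec,\preceq,\mathrm{OR}\})$.*

Proof: By reversal of the order, assume that $\Gamma$ is right-centred. An instance with an empty clause is unsatisfiable. Otherwise give the elements to Odd and the clauses to Even. An element $a$ has a loop and an arc to each clause centred at $a$, all of priority $2m+2$. For each of its literals $y\lhd a$, a clause has an arc to $y$ with the priority of that literal. The instance is satisfiable exactly when one can select a literal in each clause so as to obtain a satisfiable set. By Lemma 1, this means that Even wins everywhere.

Conversely, take a game with priorities in $\{1,\dots,2m\}$, where we may assume $m$ is at most linear in its size. Create an element for each vertex and each arc. For an arc $e=(a\to y)$, impose $y\lhd e$, where $\lhd$ corresponds to its priority. If $a$ belongs to Odd, impose $e\preceq_m a$ for all its outgoing arcs $e$. If $a$ belongs to Even, impose the disjunction of these literals.

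A solution selects arcs for which $y\lhd a$ holds, so these arcs contain no odd cycle. Given a winning selection, Lemma 1 provides a configuration of the vertices. Put each retained arc in the $m$-cluster of its origin, and the other arcs far to the right. This gives a solution. □

### 3.3 Illustration

Take $c_1=2$, $c_2=1$ and the constraints
$$2<d(z,y)<\infty,\qquad \delta(a,z)\le 1,\qquad y<a\ \vee\ z<a .$$
Selecting $y<a$ creates the cycle $a\to y\to z\to a$, with priorities $5,1,4$. This cycle is odd. Selecting $z<a$ creates no odd cycle, and Lemma 1 returns the hierarchy $(z\to a)\to y$. One may take $d(z,a)=0.5$ and $d(z,y)=d(a,y)=3$.

## 4 Classification of the threshold languages

We now show that no other complexity occurs. The method is to take two requirements which are possible separately but not together, and to join two copies of the instance so that their incompatibility takes a standard form.

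### 4.1 Languages containing the bounds

**Definition 5** *An instance $\Phi$* supports *a configuration $w$ on the same elements and thresholds if:*

1. *$\Phi$ is satisfiable;*
2. *every statement $x\sim_j y$ true in $w$ is forced by $\Phi$;*
3. *every statement $x\prec_j y$ true in $w$, with $j\le m+1$, is consistent with $\Phi$.*

**Lemma 2** *Let $\Gamma$ contain $\sim$. If every instance is satisfied by all the configurations it supports, then $\Gamma$ is Horn.*

Proof: Let $w$ violate a type $\varphi\in\Gamma$, and let $P$ be the conjunction of the equivalences of $w$. The instance $\varphi\wedge P$ does not support $w$. If it is unsatisfiable, then $\varphi$ implies $P\Rightarrow\text{false}$. Otherwise $\varphi$ implies $P\Rightarrow y\preceq_j x$ for some $x\prec_j y$ true in $w$. In both cases $w$ violates a Horn clause implied by $\varphi$. The conjunction of these clauses over all such $w$ defines $\varphi$. □

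**Proposition 4** *Let $\Gamma$ contain $\sim,\prec,\preceq,<$. If $\Gamma$ is not Horn, then OR or its mirror image can be added.*

Proof: Call *conflict* an instance, a level $j\le m+1$ and elements $a,v,x$ forced into one $(j-1)$-cluster, such that $a\prec_j v$ and $a\prec_j x$ are consistent separately but not together. We use the same name for the mirror situation.

*1. A conflict gives OR or its mirror image.* Consider the first situation. Insert an unused threshold between levels $j-1$ and $j$, and let $T$ be the trace of $(a,v,x)$ at this new level. Every member of $T$ satisfies $v\preceq a\vee x\preceq a$.

In a solution with $a\prec_j v$ we have $x\preceq_j a$. We may let the new level cut the $(j-1)$-cluster only once, just after the $j$-cluster of $a$. Hence $T$ contains $x\sim a\prec v$. Similarly it contains $v\sim a\prec x$. Therefore
$$v\preceq a\ \vee\ x\preceq a\iff \exists v',x'\ \big(v\preceq v'\wedge x\preceq x'\wedge T(a,v',x')\big).$$
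By Proposition 3 we can add $T$, and then OR.

*2. Without conflicts, $\Gamma$ is Horn.* We apply Lemma 2. Let $\Phi$ support $w$. If $\Phi$ forces all strict literals of $w$, then its only solution is $w$. Otherwise choose a literal
$$\alpha:\ u\prec_j v$$
of $w$ which is not forced, with $j$ minimal. All solutions agree with $w$ at the levels smaller than $j$, and $u\sim_{j-1}v$. It suffices to prove that $\Phi\wedge\alpha$ supports $w$, since we can then repeat the step.

Suppose it does not. Then some literal
$$\beta:\ y\prec_l x$$
of $w$ is inconsistent with $\Phi\wedge\alpha$. We may take for $l$ the level at which $x$ and $y$ part in $w$. Then $l\ge j$, and $x\sim_{l-1}y$ is forced. Let $s$ solve $\Phi\wedge\alpha$ and let $t$ solve $\Phi\wedge\beta$.

If $u\sim_{j-1}x$, we make one further choice. In $w$ we have $u\prec_j x$ or $y\prec_j v$, since otherwise $x\preceq_j u\prec_j v\preceq_j y$ contradicts $\beta$. These two cases are mirror images, so assume the first. It is consistent with $\Phi$. As there is no conflict, we can choose $s$ so that it also satisfies $u\prec_j x$.

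Form an instance $\Omega$ from two disjoint copies of $\Phi$, the second with primed elements, a new element $b$, and the constraints
$$z\sim_{j-1}z'\ \text{ for all } z,\qquad y\prec_l x',\qquad y'\prec_l x,$$
$$b\sim_{j-1}u,\qquad b\prec_j v,\qquad b\prec_j v'.$$
Constraints at level $0$ are omitted. If both $u\prec_j b$ and $u'\prec_j b$ held, then $\alpha$ would hold in both copies and $\beta$ would fail in both. This gives the contradiction
$$x\preceq_l y\prec_l x'\preceq_l y'\prec_l x .$$

We now solve $\Omega$ with $u\prec_j b$. Place $s$ on the first copy, and place $t$ on the second as follows.

- Each $z'$ receives the first $j-1$ coordinates of $z$.
- For $j\le i<l$, the elements $x',y'$ receive the $i$-th coordinate of $x$.
- The $l$-th coordinate of $y'$ is just below that of $x$, and that of $x'$ is above that of $y$. This is possible because $x\preceq_l y$ in $s$ and $y\prec_l x$ in $t$.

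We can also make all $j$-th coordinates in the $(j-1)$-cluster of $u'$ in the second copy larger than that of $u$. If $u\not\sim_{j-1}x$, these coordinates are still free. If $u\sim_{j-1}x$, there is room for them because $u\prec_j x$ in $s$. Thus $u\prec_j v$ and $u\prec_j v'$, and we put $b$ just to the right of $u$ at level $j$.

By exchanging the two copies, $u'\prec_j b$ is also consistent with $\Omega$. So $b,u,u'$ give a conflict, contrary to the assumption. □

**Proposition 5** *Let $\Gamma$ contain $\prec,\preceq$ and OR. If $\Gamma$ is not right-centred, then $\mathrm{DU}(\Gamma)$ is NP-hard.*

Proof: There are a type $\varphi\in\Gamma$, with $r$ thresholds, and a configuration $w$ which violates $\varphi$ but satisfies every right-centred clause implied by $\varphi$. Put $m=r+1$, add a smallest threshold $c_m$, and let all elements of $w$ be separated at level $m$. We view $w$ as an injective map into $\mathbb Q^m$.

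*1. Two incompatible requirements.* For each element $a$, let $S_a$ be the set of literals $a\lhd h$, with $h\ne a$ and level at most $m$, which are true in $w$.

The instance $\varphi\wedge S_a$ is satisfiable. Indeed, every solution of $\varphi$ can be taken with singleton $m$-clusters, so that level $m$ is its order. If none satisfied $S_a$, the negation of $S_a$ would be a right-centred clause implied by $\varphi$ and violated by $w$.

All the $S_a$ together determine $w$, so they are inconsistent with $\varphi$. A minimal inconsistent subfamily has at least two members, say $S_a$ and $S_b$. Let $\Phi$ be the conjunction of $\varphi$ with its other members. Then $\Phi\wedge S_a$ has a solution $s$, and $\Phi\wedge S_b$ has a solution $t$, but $\Phi\wedge S_a\wedge S_b$ has none.

*2. Alignment.* We can place $s$ so that, on the first $m$ coordinates and in lexicographic order,
$$s(a)=w(a),\qquad s(h)\ge w(h)\ \text{ for all } h.$$
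To see this, first arrange $s(a)=w(a)$. Divide $\mathbb Q^m$ into *zones*, according to the first coordinate at which a point differs from $w(a)$ and the sign of the difference. The point $w(a)$ is a zone by itself. The zones are intervals, and $S_a$ says that the zone of $s(h)$ is never below that of $w(h)$.

In a zone attached to coordinate $j$, increase the $j$-th coordinates of the points of $s$ until they exceed those of the points of $w$ in that zone. Do this while keeping their order and staying in the zone. The configuration $s$ is unchanged, and the inequalities follow. In the same way, place $t$ with $t(b)=w(b)$ and $t\ge w$.

*3. A Boolean choice.* Let $\Omega$ consist of two disjoint copies of $\Phi$, new elements $p,q$, and the following constraints:

- $p\lhd h$ and $p\lhd h'$ for every literal $a\lhd h$ of $S_a$;
- $q\lhd h$ and $q\lhd h'$ for every literal $b\lhd h$ of $S_b$;
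- $b\preceq_m q\ \vee\ b'\preceq_m q$.

In every solution, $S_b$ holds in at least one copy. Moreover, $a\preceq_m p$ implies $S_a$ in the first copy, and $a'\preceq_m p$ implies $S_a$ in the second. Hence these two literals cannot hold together.

Each of them is consistent with $\Omega$. For the first, use $s$ and $t$ on the two copies, with $p=w(a)$ and $q=w(b)$ on the first $m$ coordinates. The constraints hold by step 2. For the second, exchange the copies.

*4. Reduction from 3-SAT.* Take one copy of $\Omega$ for each Boolean variable, all sharing $p$. Let its elements $a,a'$ stand for the variable and its negation. For each clause, require that one of the corresponding elements be $\preceq_m p$.

A solution yields a consistent set of true Boolean literals meeting every clause. Conversely, a satisfying assignment selects a solution of each copy, and Proposition 2 joins these solutions at $p$. □

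**Theorem 3** *Let $\Gamma$ be a language containing the two bounds.*

1. *If $\Gamma$ is Horn, then $\mathrm{DU}(\Gamma)$ is in P.*
2. *If $\Gamma$ is not Horn but is right-centred or left-centred, then $\mathrm{DU}(\Gamma)$ is polynomially equivalent to PARITY.*
3. *In all other cases, $\mathrm{DU}(\Gamma)$ is NP-complete.*

Proof: The first item is Theorem 1. For the others, we add three types.

- We express $x\sim_c y$ by $d(z,x)\le c$ and $d(z,y)\le c$, with $z$ new.
- The type $\preceq$ is the trace of $x\prec_2 y$ at an unused level $1$.
- We express $x<y$ by $\prec$ at a threshold smaller than all others, using Proposition 1.

Suppose that $\Gamma$ is not Horn. By Proposition 4, and up to reversal of the order, OR can be added. So PARITY reduces to $\mathrm{DU}(\Gamma)$ by Theorem 2. In the second case, Theorem 2 also gives the converse reduction. In the third case, Proposition 5 applies. □

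There are finitely many clauses in the variables and thresholds of a given type. Hence one can decide which case of Theorem 3 holds.

**Corollary 1** *The bounds together with the type $y<a\vee z<a$ give a problem equivalent to PARITY. If the undirected type $\delta(x,y)>\gamma$ is also allowed, the problem is NP-complete.*

Proof: The first type is right-centred. It is not Horn, since it has no thresholds, is nontrivial and implies no single comparison. The second type implies no nontrivial centred clause. □

### 4.2 Arbitrary languages

We use the following results of Bodirsky and Kára. They concern relations on $\mathbb Q$ defined by Boolean combinations of comparisons.

**(A)** [6] The constraint satisfaction problem of finitely many such relations is in P or NP-complete.

**(B)** [5, 6] For such a relation $T$, at least one of the following holds:

1. $<$ is definable from $T,\neq,=$ by conjunction and existential quantification;
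2. the constraint satisfaction problem of $(\mathbb Q;T,\neq)$ is NP-hard;
3. $T$ is preserved by all permutations of $\mathbb Q$ and by an injective map $\mathbb Q^2\to\mathbb Q$, applied coordinatewise.

A trace is viewed as such a relation. We call it *symmetrical* if it satisfies the third condition.

**Definition 6** *A solution is* spread *if all distances between distinct elements exceed all thresholds. It is* packed *if no value of $\delta$ exceeds any threshold. A language is* flat *if every satisfiable instance has a spread solution, or if every satisfiable instance has a packed solution.*

For a configuration $B$, let $\Delta(B)$ be the instance consisting of all constraints of $\Gamma$, at the thresholds of $B$, which hold in $B$. We write $[N]^{m+1}$ for the configuration $\{1,\dots,N\}^{m+1}\subset\mathbb Q^{m+1}$.

**Proposition 6** *If $\Gamma$ is not flat, then $\sim$ can be added.*

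Proof: Let $\Psi_0$ be satisfiable without a packed solution, and $\Psi_1$ satisfiable without a spread solution. Let $c$ be the largest threshold of $\Psi_1$, and move all thresholds of $\Psi_0$ above $c$. Every solution of $\Psi_0$ then has at least two $c$-clusters. Let $m$ be the total number of thresholds, and let $n$ bound the number of elements of each instance.

Choose a solution of $\Psi_1$ with the largest possible number of $c$-clusters, say $K_1<\dots<K_p$. Some $K_q$ contains distinct elements $x,y$.

Put $N=n(n+1)$. Every colouring of $[N]^{m+1}$ with $n+1$ colours has a monochromatic copy of $[n]^{m+1}$. Indeed, going up from the elements, give each cluster a colour shared by $n$ of its children.

Let $B$ be the concatenation of blocks $B_1,\dots,B_p$ parting at level $1$, where $B_q=K_q$ and every other block is $[N]^{m+1}$. We claim that $\Delta(B)$ forces $x\sim_c y$.

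Suppose that a solution $\sigma$ separates $x$ and $y$ at $c$. For each $i\ne q$ in turn, we choose a copy of $K_i$ in $B_i$ which avoids the $c$-clusters of $\sigma$ met by $K_q$ and by the earlier copies. There are at most $n$ clusters to avoid. Colour each point of $B_i$ by the one that contains it, or by "none". A monochromatic copy of $[n]^{m+1}$ contains a solution of $\Psi_0$, so $\sigma$ cannot put it in one $c$-cluster. Its colour is therefore "none", and it contains the required copy of $K_i$.

On $K_q$ and these copies, $\sigma$ gives a solution of $\Psi_1$ with more than $p$ clusters. This contradiction proves the claim.

Now replace each constraint $x_1\sim_{c'}x_2$ by two copies of $\Delta(B)$. They share a new element $y$, and $x_1,x_2$ respectively play the role of $x$. Put their thresholds in a short interval just below $c'$. The two copies force $x_1\sim_{c'}x_2$.

Conversely, Proposition 1 gives a solution of the old instance with no distance in these short intervals. In it, $x_1$ and $x_2$ are equivalent at all thresholds of their two copies. We can thus insert $y$ so that both pairs $(x_i,y)$ have the configuration of $(x,y)$ in $B$. Proposition 2 completes the solution. □

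**Proposition 7** *Let $\Gamma$ contain $\sim$ and $\not\sim$. If all traces are symmetrical, then $\Gamma$ is Horn.*

Proof: *1. The types do not depend on the order.* Let $\varphi\in\Gamma$ have $k$ variables and $r$ thresholds. Let $w'$ be obtained from $w$ by permuting the $j$-clusters inside one $(j-1)$-cluster. We prove that $\varphi(w)\Leftrightarrow\varphi(w')$, by descending induction on $j\le r+1$.

Choose $N>2k$ and a permutation $\pi$ of $[N]$ containing every pattern of length at most $k$. Let $B=[N]^{r+1}$, and let $K$ be the $(j-1)$-cluster whose first $j-1$ coordinates equal $k+1$.

Some solution $B'$ of $\Delta(B)$ orders the $j$-clusters of $K$ according to $\pi$. This follows from the symmetry of the trace on representatives of these clusters, using an extra smallest threshold if $j=r+1$. The configuration $B'$ has the same clusters as $B$, so it is isomorphic to $B$. Every tuple satisfying $\varphi$ in $B$ satisfies it in $B'$. By counting, the converse also holds.

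Choose a tuple $p$ with configuration $w$ in $B$, whose permuted $(j-1)$-cluster lies in $K$. Let $K_1,\dots,K_h$ be the $j$-clusters of $K$ which it meets. By the choice of $\pi$, there are $j$-clusters $K'_1,\dots,K'_h$ of $K$ which are ordered in $B'$ as the $K_i$ are, and in $B$ as $w'$ requires. Replace the part of $p$ in each $K_i$ by a $B'$-isomorphic copy in $K'_i$.

The new tuple has the same configuration as $p$ in $B'$. In $B$ its configuration is $w'$, up to permutations at levels greater than $j$. The induction hypothesis gives the claim.

*2. Supported configurations are solutions.* Let $\Phi$ support $w$. If $\Phi$ forces all non-equivalences of $w$, then $w$ is a solution by step 1. Otherwise choose $\alpha: u\not\sim_j v$, true in $w$ and not forced, with $j$ minimal. All solutions have the clusters of $w$ at the levels smaller than $j$, and $u\sim_{j-1}v$. As before, it suffices to show that $\Phi\wedge\alpha$ supports $w$.

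If it does not, step 1 shows that $\Phi\wedge\alpha$ forces $x\sim_l y$ for two elements which part in $w$ at a level $l$ with $j\le l\le m$. Let $s$ solve $\Phi\wedge\alpha$, and let $t$ solve $\Phi$ with $x\not\sim_l y$. Join two copies of $\Phi$ by
$$z\sim_{j-1}z'\ \text{ for all } z,\qquad x\sim_l x',\qquad y\not\sim_l y'.$$
In every solution we have $x\not\sim_l y$ or $x'\not\sim_l y'$. Hence $u\sim_j v$ or $u'\sim_j v'$.

Neither alternative is forced. Use the clusters of $s$ on the first copy and those of $t$ on the second. Merge corresponding clusters at the levels smaller than $j$, and merge the clusters of $x$ and $x'$ at levels $j,\dots,l$. Any order making these nested clusters intervals gives a solution with $u\not\sim_j v$. Exchanging the copies gives one with $u'\not\sim_j v'$.

An injective binary map would combine these two members of the trace of $(u,v,u',v')$ into one having both inequalities. This is impossible, so the trace is not symmetrical. This contradiction and Lemma 2 complete the proof. □

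**Theorem 4** *For every finite language $\Gamma$ of threshold constraints (Definition 2), the problem $\mathrm{DU}(\Gamma)$ is in P, polynomially equivalent to PARITY, or NP-complete.*

Proof: Suppose that $\Gamma$ is flat. Replace all distance atoms by "false" in the spread case, or by "true" in the packed case, and require the arguments of each type to be distinct. This gives an equivalent problem over $(\mathbb Q,<)$, since any remaining ties can be broken arbitrarily. We conclude by (A).

Otherwise add $\sim$ by Proposition 6. Take a satisfiable instance with no packed solution. Add equivalences at its smallest threshold as long as it remains satisfiable. Some pair $x,y$ is then forced to part at a level at most $m$. Let $j$ be its largest possible parting level, and add $x\sim_{j-1}y$. The trace of the pair at level $j$ is $\prec$, its converse, or $\not\sim$.

If we obtain $\prec$ or its converse, we can add $\prec$, then $<$, and then the upper bound, which is $x<y\wedge x\sim_\gamma y$. Theorem 3 applies to the enlarged language.

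In the remaining case add $\not\sim$, and apply (B) to each trace $T$. Constraints over $(\mathbb Q;T,\ne)$ can be written at a single threshold, with equalities and repeated variables expressed by $\sim$.

- If the first alternative holds for some $T$, then $\prec$ is a trace once $T$ has been added, and we conclude as above.
- If the second holds for some $T$, then $\mathrm{DU}(\Gamma)$ is NP-hard by Proposition 3.
- Otherwise all traces are symmetrical, and $\mathrm{DU}(\Gamma)$ is in P by Proposition 7 and Theorem 1. □

**Corollary 2** *Every problem $\mathrm{DU}(\Gamma)$ is NP-complete, or lies in NP $\cap$ coNP and is solvable in quasi-polynomial time. If NP $\neq$ coNP, these problems satisfy a P versus NP-complete dichotomy if and only if PARITY is in P.*

Proof: PARITY lies in NP $\cap$ coNP by positional determinacy, and it is solvable in quasi-polynomial time [8]. Apply Theorem 4 and Corollary 1. □

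## 5 Conclusion and further work

We have determined the complexity of building a directed hierarchy from any finite language of threshold constraints. When the bounds are available, Horn constraints are handled by one direct algorithm. A polynomial algorithm for any single further type would solve parity games in polynomial time. The role of direction appears in Corollary 1: a lower bound which specifies the order of its two elements leaves the problem equivalent to PARITY, whereas the same bound without an order makes it NP-complete.

Two extensions are not covered. The first allows exact values $\delta(x,y)=c$, for which binary branching becomes a restriction in its own right. The second allows comparisons between unknown distances together with numerical thresholds. It would also be interesting to know whether the classification of discrete temporal constraints [7] has a similar numerical version, with mean payoff games in the place of parity games.
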